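# A Linearly Convergent αECP Method for Nonsmooth f°-Pseudoconvex MINLP Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The αECP method solves generalized convex Mixed-Integer NonLinear Programming (MINLP) problems through a sequence of linear (MILP) problems. Its convergence proof assumes that coefficients α making the cuts valid are known, and it gives no rate. In this article the coefficients are derived from a variable metric that the MILP problem itself chooses.

The problems considered have $n$ continuous and $m$ integer variables in a polytope contained in $[-R,R]^{n+m}$. The functions are f°-pseudoconvex and have Lipschitz constant $K$ on $[-2R,2R]^{n+m}$. For a feasible problem and $0<\varepsilon\le KR$, the new method finds an ε-feasible and ε-optimal point with $O(2^m(n+m)\log(2KR/\varepsilon))$ MILP problems and function evaluations. Every MILP problem is explicit and has no additional integer variables. If $m\le n$, $R\ge1$ and ε is small, the number of evaluations is optimal up to a constant factor among deterministic first-order methods.

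We also answer a question of Eronen, Mäkelä and Westerlund by showing that the smallest valid coefficients can tend to infinity. This happens in a semialgebraic problem with two variables, on which αECP with valid cuts needs at least $\varepsilon^{-1/2}$ iterations. It cannot happen in a feasible problem whose constraint functions are pseudoconvex and real analytic on the whole space.

**Keywords:** Nonsmooth MINLP; Extended cutting plane algorithm; αECP; Generalized convexity; Linear convergence; Inscribed ellipsoid

## 1 Introduction

The Extended Cutting Plane (ECP) method [22] solves convex MINLP problems without NonLinear Programming (NLP) subproblems. Each iteration solves one MILP problem and evaluates the functions at its solution. The method is therefore attractive when evaluations are expensive. The αECP method [23] covers pseudoconvex functions by scaling the slope of each cut with a coefficient α. Eronen, Mäkelä and Westerlund [10] extended it to nonsmooth f°-pseudoconvex functions.

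The proofs in [10] assume that every cut receives in advance a coefficient that makes it *valid*, meaning that it removes no feasible point. Whether the required coefficients can grow without bound is stated there as an open question. For a nonlinear objective function the iterates are also assumed to have only one accumulation point. The later supporting hyperplane methods [9, 21] avoid the coefficients by means of a line search, but to our knowledge no linear rate is known for them.

Methods of other types do have complexity bounds. Suppose there are $n\ge 1$ continuous and $m$ integer variables. Oertel, Wagner and Weismantel [15, 16] reduce convex integer minimization to MILP problems with an overhead that is polynomial for fixed $m$. They use a recursion over hyperplanes, with up to $4^mm^{3m}$ branches in [15].

The centerpoint method of Basu and Oertel [3] needs $O(2^mn(n+m)\log(1/\varepsilon))$ evaluations, while $\Omega(2^mn\log(1/\varepsilon))$ are necessary [2]. Oertel's conjecture on centerpoints would have removed the factor $n$ from the upper bound, but it was recently disproved in its original form [6]. Moreover, centerpoints are defined through mixed-integer volumes, and finding such deep points efficiently is raised as an open problem in [5].

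In this article we show that an αECP method attains the bound $O(2^m(n+m)\log(1/\varepsilon))$ by solving explicit MILP problems only. It needs no valid coefficients, interior points, NLP solutions or volume computations. A Lipschitz constant is needed only for deciding when to stop. The cuts are deliberately too deep, and they are relaxed in stages. The main step of the proof shows that within one stage no two evaluated points have integer parts that agree modulo 2.

Our model differs somewhat from that of [2, 3]. We allow f°-pseudoconvex functions, but we use a Lipschitz constant with respect to all the variables. As in [10], we also allow a feasibility tolerance.

Several ingredients are known. For $m=0$ the method is a polyhedral variant of the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [19]. Centers of inscribed balls were used in [8], and for MINLP problems in [12]. Midpoints of integer points of equal parity are a classical tool (see e.g. [4]). The contribution here is to combine these ideas into an MILP-based method with the above bound.

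Section 2 fixes the setting. Section 3 presents and analyses the method for a linear objective function. Section 4 treats an f°-pseudoconvex objective function and compares the result with the lower bound. Section 5 answers the open question of [10] and shows that valid cuts can be exponentially slower than the new ones. Section 6 concludes the article.

## 2 Preliminaries

We denote $d=n+m$, and $\|\cdot\|$ is the Euclidean norm. Let $h:\mathbb R^d\to\mathbb R$ be locally Lipschitz continuous. Its Clarke subdifferential $\partial h(z)$ is nonempty, convex and compact, and its generalized directional derivative satisfies $h^\circ(z;u)=\max\{\xi^Tu\mid \xi\in\partial h(z)\}$ [7].

**Definition 2.1.** The function $h$ is *f°-pseudoconvex* if $h(w)<h(z)$ implies $h^\circ(z;w-z)<0$. Equivalently,
$$h(w)<h(z)\quad\text{implies}\quad \xi^T(w-z)<0\ \text{ for all }\xi\in\partial h(z).\tag{1}$$

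In particular, a point with a zero subgradient is a global minimum of $h$. Convex functions and continuously differentiable pseudoconvex functions satisfy (1).

We study the problem
$$\min\ f(z)\quad\text{s.t.}\quad g_j(z)\le0,\ \ j=1,\dots,J,\qquad z\in L.\tag{GP}$$
Here $L=X\cap(\mathbb R^n\times\mathbb Z^m)$, where $X\subset[-R,R]^d$ is a polytope given by linear inequalities. The functions $f$ and $g_j$ are f°-pseudoconvex on $\mathbb R^d$, and $K>0$ is a common Lipschitz constant for them on $Q=[-2R,2R]^d$. We write $\hat g=\max_jg_j$.

An *evaluation* returns the function values at one point and an arbitrary subgradient of one chosen function. All computations are assumed to be exact.

**Definition 2.2.** [10] A point $z\in L$ is *$\varepsilon_g$-feasible* if $\hat g(z)\le\varepsilon_g$. It is an *$\varepsilon_g$-feasible global minimum* if in addition $f(z)\le f(w)$ for every feasible $w$.

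**Definition 2.3.** Two points of $L$ have *the same parity* if their integer components are congruent modulo 2.

There are at most $2^m$ parities, and the midpoint of two points of the same parity belongs to $L$.

The following estimate is standard in quasiconvex minimization (cf. [17]).

**Lemma 2.4.** *Let $h$ be one of the functions $f,g_1,\dots,g_J$. Let $z,w\in L$ and $0<\delta\le R$. If $h(w)+K\delta<h(z)$, then $\xi^T(z-w)\ge\delta\|\xi\|$ for all $\xi\in\partial h(z)$.*

*Proof.* By (1) we have $\xi\ne0$. The point $w'=w+\delta\xi/\|\xi\|$ lies in $Q$, so $h(w')\le h(w)+K\delta<h(z)$. Applying (1) to $w'$ gives the claim. □

## 3 The variable metric αECP algorithm

Throughout this section $f(z)=c^Tz$.

### 3.1 The algorithm

At a point $z^i$ with $g_j(z^i)>0$ the αECP method creates the constraint
$$g_j(z^i)+\alpha\,\xi^T(z-z^i)\le0,\qquad \xi\in\partial g_j(z^i).\tag{2}$$
In practice α is increased until it reaches $g_j(z^i)/(\varepsilon_z\|\xi\|)$, where $\varepsilon_z$ is a distance tolerance [10, inequality (9)]. We use instead
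$$\alpha=\frac{g_j(z^i)}{\|B^T\xi\|},$$
where the matrix $B$ is common to all the cuts. Then (2) becomes
$$\|B^T\xi\|\le\xi^T(z^i-z).\tag{3}$$
The choice $B=\varepsilon_zI$ gives the old rule. We shall make $B$ a variable of the MILP problem and prescribe only a lower bound for its determinant.

From now on a *cut* is stored as an affine function $s(z)=b_s-a_s^Tz$ with $a_s\neq0$, such as the right-hand side of (3). Every set $S$ of cuts is finite and contains the $2d$ *box cuts* $2R\pm z_j$.

A matrix $B\in\mathbb R^{d\times d}$ is called *admissible* for $S$ at $z$ if $\|B^Ta_s\|\le s(z)$ for all $s\in S$. This means that all the cuts are nonnegative on the ellipsoid $\{z+Bu\mid\|u\|\le1\}$. The box cuts imply $|B_{jj}|\le\|B^Te_j\|\le2R$. For $V>0$ denote
$$\Omega_S(V)=\{z\in\mathbb R^d\mid \text{some }B\text{ with }|\det B|\ge V\text{ is admissible for }S\text{ at }z\}.$$
The bounds used for the determinant are
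$$V_k=(2R)^de^{-k/30},\qquad k=0,1,2,\dots$$

Next we replace $\Omega_S(V_k)$ by a polyhedron, splitting the norm into separate terms as in [20]. Let $q=4d$ and $\eta=d/(4q^2)=1/(64d)$. Let $\Pi_S(k)$ be the set of points $z$ for which there are a lower triangular matrix $B$ and numbers $v_{sj}$, $\lambda_j$ such that, for all $s\in S$ and $j=1,\dots,d$,

$$v_{sj}\ge2\tau(B^Ta_s)_j-\tau^2s(z),\qquad \tau\in\{l/q\mid l=-q,\dots,q\},\tag{4}$$

$$\textstyle\sum_jv_{sj}\le(1-\eta)\,s(z),\tag{5}$$

$$\lambda_j\le\ln p+B_{jj}/p-1,\qquad p\in\{2Re^{-l/q}\mid l=0,\dots,\lceil qk/30\rceil\},\tag{6}$$

$$B_{jj}\ge2Re^{-k/30},\qquad \textstyle\sum_j\lambda_j\ge\ln V_k+\eta.\tag{7}$$

These are $O(d^2(|S|+k))$ linear inequalities in $z$ and $O(d|S|)$ additional continuous variables.

**Lemma 3.1.** *For every $k\ge0$ we have $\Omega_S(e^{1/40}V_k)\subset\Pi_S(k)\subset\Omega_S(V_k)$. Furthermore, $\Pi_S(0)=\emptyset$.*

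*Proof.* Suppose that (4)–(7) hold. Fix $s\in S$ and denote $w=B^Ta_s$. The choice $\tau=0$ gives $v_{sj}\ge0$, so $s(z)\ge0$ by (5). If $s(z)=0$, then every $v_{sj}=0$, and $\tau=\pm1$ gives $w=0$.

If $s(z)>0$, put $t_j=w_j/s(z)$. The choices $\tau=\pm1$ give $2|t_j|-1\le v_{sj}/s(z)\le1$, so $|t_j|\le1$. For the value of τ nearest to $t_j$ we obtain
$$v_{sj}/s(z)\ge t_j^2-(t_j-\tau)^2\ge t_j^2-1/(4q^2).$$
Summing over $j$ and using (5) yields $\sum_jt_j^2\le1$. Thus $B$ is admissible.

It follows that $2Re^{-k/30}\le B_{jj}\le2R$. Hence for some $p$ in (6) the number $u=\ln(B_{jj}/p)$ satisfies $|u|\le1/(2q)$. Since $e^u-1-u\le u^2$ for $|u|\le1$, we get $\lambda_j\le\ln B_{jj}+1/(4q^2)$. Now (7) gives $\det B\ge V_k$, which proves the second inclusion. The choice $p=2R$ gives $\lambda_j\le\ln 2R$, and for $k=0$ this contradicts (7).

Conversely, let $B_0$ be admissible at $z$ with $|\det B_0|\ge e^{1/40}V_k$. Then $s(z)>0$ for all $s\in S$. Let $B$ be the lower triangular Cholesky factor of $(1-\eta)B_0B_0^T$. Then $B$ is admissible, and the numbers $v_{sj}=(B^Ta_s)_j^2/s(z)$ and $\lambda_j=\ln B_{jj}$ satisfy (4)–(6). Moreover,
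$$\ln\det B-\ln V_k\ge\frac1{40}-\frac d2\cdot\frac{\eta}{1-\eta}\ge\frac1{40}-\frac1{126}>\frac1{64}\ge\eta .$$
Since $\det B\ge V_k$ and no diagonal entry exceeds $2R$, each diagonal entry is at least $2Re^{-k/30}$. Thus (7) holds. □

The algorithm keeps the best $\varepsilon_g$-feasible point $\bar z$ found so far and its objective value $U$.

**Algorithm 3.1.**

0. Choose $\varepsilon_g\ge0$ and $0<\varepsilon_z\le R$, and set
$$k^*=\lceil30\,d\ln(2R/\varepsilon_z)\rceil+1.\tag{8}$$
Let $S$ consist of the box cuts. Set $k=1$ and $U=\infty$.
1. Solve the MILP problem $\min\{c^Tz\mid z\in L\cap\Pi_S(k)\}$. If it is infeasible or its optimal value is at least $U$, go to step 4. Otherwise evaluate the functions at its solution $z^i$.
2. If $\hat g(z^i)>\varepsilon_g$, choose $j$ with $g_j(z^i)>\varepsilon_g$ and $\xi\in\partial g_j(z^i)$. Stop if $\xi=0$, since then no $\varepsilon_g$-feasible point exists. If $\xi\ne0$, add the cut $\xi^T(z^i-z)$ to $S$ and go to step 1.
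3. If $\hat g(z^i)\le\varepsilon_g$, set $\bar z=z^i$ and $U=c^Tz^i$.
4. If $k=k^*$, stop. Otherwise increase $k$ by one and go to step 1.

The iterations with the same value of $k$ form *stage $k$*. Step 4 relaxes all the cuts and corresponds to the update of the α coefficients in αECP.

### 3.2 The convergence proof

We begin with a geometric lemma. If two ellipsoids of volume at least a given value satisfy the cuts and their centers are not too close, then an ellipsoid exceeding that value by a fixed factor fits around the midpoint. An estimate of this kind underlies [19]. For our purposes the new center has to be exactly the midpoint.

**Lemma 3.2.** *Let $B_1$ and $B_2$ be admissible for $S$ at $z^1$ and $z^2$, respectively, with $|\det B_1|,|\det B_2|\ge V>0$. Suppose that*
$$\|B_2^Ta\|\le a^T(z^1-z^2)\tag{9}$$
*for some $a\ne0$. Then $\frac12(z^1+z^2)\in\Omega_S(\sqrt{9/8}\,V)$.*

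*Proof.* Denote
$$D=(B_2^{-1}B_1B_1^TB_2^{-T})^{1/2},\qquad h=\tfrac12B_2^{-1}(z^1-z^2).$$
The matrix $D$ is symmetric and positive definite, and $\det D=|\det B_1|/|\det B_2|$. Inequality (9) reads $\|B_2^Ta\|\le2(B_2^Ta)^Th$, so $\|h\|\ge\frac12$.

Let $s\in S$, let σ be the value of $s$ at the midpoint, and put $u=B_2^Ta_s$. Then $\|Du\|=\|B_1^Ta_s\|$, and admissibility gives
$$\|Du\|\le\sigma-u^Th,\qquad\|u\|\le\sigma+u^Th.$$
Adding these inequalities gives $\|\frac12(I+D)u\|\le\sigma$. Multiplying them gives
$$u^TDu\le\|Du\|\,\|u\|\le\sigma^2-(u^Th)^2.$$
Hence both of the symmetric matrices
$$C_1=\tfrac12(I+D),\qquad C_2=(D+hh^T)^{1/2}$$
satisfy $\|C_lu\|\le\sigma$. Since $s$ was arbitrary, $B_2C_1$ and $B_2C_2$ are admissible at the midpoint. Their determinants satisfy
$$\det(B_2C_l)^2=|\det B_1|\,|\det B_2|\,\frac{(\det C_l)^2}{\det D}\ge V^2\,\frac{(\det C_l)^2}{\det D}.$$

Let $\mu_1\ge\dots\ge\mu_d>0$ be the eigenvalues of $D$. If $\mu_1\ge2$, then
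$$\frac{(\det C_1)^2}{\det D}=\prod_{j=1}^d\frac{(1+\mu_j)^2}{4\mu_j}\ge\frac{(1+\mu_1)^2}{4\mu_1}\ge\frac98 .$$
If $\mu_1\le2$, then
$$\frac{(\det C_2)^2}{\det D}=1+h^TD^{-1}h\ge1+\frac1{4\mu_1}\ge\frac98 .$$
In both cases the claim follows. □

The gain in Lemma 3.2 covers both one relaxation and the error of the polyhedral approximation.

**Lemma 3.3.** *Let $k\ge1$ and $S\subset S_1\cap S_2$. Let $z^1\in\Pi_{S_1}(k)$ and $z^2\in\Pi_{S_2}(k)$. If $s(z^1)=0$ for some $s\in S_2$, then $\frac12(z^1+z^2)\in\Pi_S(k-1)$.*

*Proof.* By Lemma 3.1 there are matrices $B_l$ admissible for $S_l$ at $z^l$ with $|\det B_l|\ge V_k$, $l=1,2$. Both are admissible for $S$. Since $s(z^2)=a_s^T(z^1-z^2)$, condition (9) holds with $a=a_s$. Thus the midpoint belongs to $\Omega_S(\sqrt{9/8}\,V_k)$. Because
$$\tfrac12\ln\tfrac98>0.0588>\tfrac1{30}+\tfrac1{40},$$
we have $\sqrt{9/8}\,V_k\ge e^{1/40}V_{k-1}$. Lemma 3.1 completes the proof. □

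Now we can bound the length of a stage.

**Theorem 3.4.** *The points evaluated during one stage of Algorithm 3.1 have pairwise different parities.*

*Proof.* Let $S$ and $U$ be the set of cuts and the upper bound at the beginning of stage $k$. Then
$$c^Tz\ge U\quad\text{for all }z\in L\cap\Pi_S(k-1).\tag{10}$$
Indeed, for $k=1$ the set is empty by Lemma 3.1. For $k>1$ it is the feasible set of the last MILP problem of stage $k-1$. That problem either was infeasible or had an optimal value of at least $U$, with equality if step 3 was taken.

Suppose that two points $z^1$ and $z^2$ of the same parity are evaluated in stage $k$, in this order. The upper bound changes only when the stage ends, so $c^Tz^1<U$ and $c^Tz^2<U$. The stage did not end at $z^1$, so a cut vanishing at $z^1$ was present when $z^2$ was found. By Lemma 3.3 the midpoint belongs to $\Pi_S(k-1)$. It also belongs to $L$ and has objective value below $U$, contradicting (10). □

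It remains to check that the last stage has relaxed the cuts sufficiently.

**Lemma 3.5.** *Let $w\in L$ satisfy $s(w)\ge\varepsilon_z\|a_s\|$ for every $s\in S$ other than the box cuts. Then $w\in\Pi_S(k^*)$.*

*Proof.* The box cuts have value at least $R\ge\varepsilon_z$ at $w$. Hence $\varepsilon_zI$ is admissible at $w$. By (8) we have $\varepsilon_z^d\ge e^{1/30}V_{k^*}$, and Lemma 3.1 applies. □

The results of this section combine as follows.

**Theorem 3.6.** *Algorithm 3.1 stops after at most $2^mk^*$ evaluations and $(2^m+1)k^*$ MILP problems, where $k^*$ is given by (8). At termination*
$$U\le c^Tw\quad\text{for every }w\in L\text{ with }\hat g(w)\le\varepsilon_g-K\varepsilon_z.$$
*In particular, if (GP) is feasible and $K\varepsilon_z\le\varepsilon_g$, then $\bar z$ is an $\varepsilon_g$-feasible global minimum.*

*Proof.* By Theorem 3.4 each stage has at most $2^m$ evaluations. Only its last MILP problem can fail to lead to an evaluation. This proves the counts.

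Let $w$ be as in the statement. Since $w$ is $\varepsilon_g$-feasible, the algorithm does not stop in step 2. Every cut is created at a point with $g_j(z^i)>\varepsilon_g\ge g_j(w)+K\varepsilon_z$. By Lemmas 2.4 and 3.5 we have $w\in\Pi_S(k^*)$ for the final set $S$. As in (10), every point of $L\cap\Pi_S(k^*)$ has objective value at least $U$. □

## 4 f°-pseudoconvex objective function

A nonlinear objective function requires only a small change. At an $\varepsilon_g$-feasible point we now create a cut from $f$. No sequence of MINLP subproblems is needed, and any feasible solution of the MILP problem may be used.

**Algorithm 4.1.**

0. Initialize as in Algorithm 3.1.
1. Find any point $z^i\in L\cap\Pi_S(k)$ with an MILP solver. If there is none, go to step 4.
2. If $\hat g(z^i)>\varepsilon_g$, choose $j$ with $g_j(z^i)>\varepsilon_g$ and $\xi\in\partial g_j(z^i)$. Otherwise choose $\xi\in\partial f(z^i)$, and if $f(z^i)<U$, set $\bar z=z^i$ and $U=f(z^i)$.
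3. If $\xi=0$, stop. Otherwise add the cut $\xi^T(z^i-z)$ to $S$ and go to step 1.
4. If $k=k^*$, stop. Otherwise increase $k$ by one and go to step 1.

**Theorem 4.1.** *Algorithm 4.1 stops after at most $2^mk^*$ evaluations and $(2^m+1)k^*$ MILP problems. At termination*
$$U\le f(w)+K\varepsilon_z\quad\text{for every }w\in L\text{ with }\hat g(w)\le\varepsilon_g-K\varepsilon_z.$$
*In particular, let (GP) be feasible with optimal value $f^*$, and let $0<\varepsilon\le KR$. With $\varepsilon_g=\varepsilon$ and $\varepsilon_z=\varepsilon/K$ the algorithm returns $\bar z\in L$ satisfying $\hat g(\bar z)\le\varepsilon$ and $f(\bar z)\le f^*+\varepsilon$ after at most*
$$2^m\Big(30(n+m)\ln\frac{2KR}{\varepsilon}+2\Big)$$
*evaluations.*

*Proof.* Let $S$ be the set of cuts at the beginning of stage $k$. Then $L\cap\Pi_S(k-1)=\emptyset$, by Lemma 3.1 if $k=1$ and by step 1 otherwise. If two points evaluated in stage $k$ had the same parity, Lemma 3.3 would place their midpoint in this empty set. The counts follow.

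Let $w$ be as in the statement. Suppose first that the algorithm stops in step 3. The zero subgradient cannot belong to a constraint function, since $g_j(w)\le\varepsilon_g<g_j(z^i)$. Hence $z^i$ is a global minimum of $f$, and $U\le f(z^i)\le f(w)$.

Suppose next that it stops in step 4 with $U>f(w)+K\varepsilon_z$. Every cut from $f$ was created at a point with $f(z^i)\ge U>f(w)+K\varepsilon_z$. Every cut from $g_j$ was created at a point with $g_j(z^i)>g_j(w)+K\varepsilon_z$. By Lemmas 2.4 and 3.5 the point $w$ is feasible in the last MILP problem. This is impossible, since that problem was infeasible. □

The tolerance $\varepsilon_z$ affects only the stopping time. Consequently, the method converges linearly even when $K$ is unknown.

**Theorem 4.2.** *Let (GP) be feasible and $\varepsilon_g>0$. Run Algorithm 4.1 without the stopping test of step 4, and denote $\delta_k=2Re^{-(k-1)/(30d)}$. At the end of every stage $k$ with $\delta_k\le\min\{R,\varepsilon_g/K\}$ we have*
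$$f(\bar z)\le f^*+K\delta_k.$$
*Either the algorithm stops with an $\varepsilon_g$-feasible global minimum, or every accumulation point of the successive points $\bar z$ is one.*

*Proof.* For $\varepsilon_z=\delta_k$ formula (8) gives $k^*=k$, so the estimate follows from Theorem 4.1. A stop in step 3 was treated in the proof of that theorem. Otherwise $k\to\infty$ because every stage is finite, and the last claim follows from the continuity of $f$ and $\hat g$. □

Next we compare Theorem 4.1 with a lower bound. The following is a version of the known bounds of [2, 14]. Appendix A gives a proof in order to control the Lipschitz constant with respect to all the variables.

**Theorem 4.3.** *Let $n\ge1$, $K/\varepsilon\ge144(m+1)$ and $L=[-1,1]^n\times\{0,1\}^m$. Consider a deterministic method that evaluates $f$ at points of $\operatorname{conv}L$. Suppose that it returns an ε-optimal point of $L$ for every convex $f$ with Lipschitz constant $K$, whichever subgradients it receives. Then in the worst case it makes at least $2^mn\lfloor\frac12\log_{12}(K/\varepsilon)\rfloor$ evaluations.*

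Thus, if $m\le n$, $R\ge1$ and $K/\varepsilon\ge\max\{R,144(m+1)\}$, both bounds are of order $2^mn\log(K/\varepsilon)$. In this range no such method improves on the worst-case number of evaluations of Algorithm 4.1 by more than an absolute constant factor. This remains true if the method only has to solve convex problems and may evaluate at fractional points of the relaxation.

## 5 Valid α coefficients

We return to the nonsmooth αECP method in the form analysed in [10, Section 3.2]. There $z^i$ minimizes $c^Tz$ over $L$ subject to the earlier constraints (2), and each of these receives a valid coefficient $\alpha^i$ when it is created. If $F\neq\emptyset$ is the feasible set of (GP), the smallest coefficient that is valid for every choice of subgradient is
$$M^i=\max\Big\{\frac{g_j(z^i)}{\xi^T(z^i-w)}\ \Big|\ w\in F,\ \xi\in\partial g_j(z^i)\Big\}.$$
The question posed after Theorem 3.7 of [10] is whether a problem can generate a sequence with $M^i\to\infty$.

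### 5.1 An example with unbounded coefficients

For $x\in\mathbb R^2$ define
$$t(x)=\tfrac12\Big(x_2+\sqrt{x_2^2+4\max\{x_1,0\}}\Big),\qquad g(x)=t(x)^2.$$
The function $t$ is modelled on a classical example with straight, nonparallel level lines [1]. Consider the problem
$$\min\ x_2-x_1\quad\text{s.t.}\quad g(x)\le0,\quad 0\le x_1\le2,\quad -1\le x_2\le0.\tag{E}$$
Its feasible set is $\{0\}\times[-1,0]$ and its solution is $(0,-1)$.

**Lemma 5.1.** *The semialgebraic function $g$ is locally Lipschitz continuous and f°-pseudoconvex on $\mathbb R^2$.*

*Proof.* The number $t=t(x)\ge\max\{x_2,0\}$ is the larger root of $t^2-x_2t=\max\{x_1,0\}$, and the other root is nonpositive. Hence, for $r>0$,
$$\{x\mid t(x)\le r\}=\{x\mid x_1+rx_2\le r^2,\ x_2\le r\}.\tag{11}$$
The gradient of $g$ is
$$\frac{2t}{2t-x_2}(1,t)\ \text{ if }x_1>0,\qquad(0,2t)\ \text{ if }x_1<0.\tag{12}$$
Since $2t-x_2\ge t$, these vectors are bounded on bounded sets. As $g$ is continuous, it is locally Lipschitz continuous.

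Let $g(w)<g(x)$ and put $r=t(x)>0$. By [7, Theorem 2.5.1], $\partial g(x)$ is the convex hull of the first vector in (12), included if $x_1\ge0$, and the second, included if $x_1\le0$. Each included vector is an outer normal of an inequality in (11) that is active at $x$. By continuity $w$ is an interior point of (11), so it satisfies both inequalities strictly. Thus (1) holds. □

**Theorem 5.2.** *Apply the αECP method to (E) with any valid coefficients $\alpha^i$.*

(i) *We have $g(z^i)\ge(i+1)^{-2}$ for all $i\ge0$. Thus at least $\varepsilon_g^{-1/2}$ iterations are needed to reach an $\varepsilon_g$-feasible point.*

(ii) *Let $\varepsilon_g=0$. Then $z^i$ converges to the solution if and only if $M^i\to\infty$. This happens whenever $\alpha^i/M^i$ is bounded, in particular for $\alpha^i=M^i$.*

*Proof.* We show by induction that $z^i=(t_i^2+t_i,-1)$ with $t_i=t(z^i)>0$. This holds for $z^0=(2,-1)$ with $t_0=1$. By (12), for a feasible point $w=(0,w_2)$ we have
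$$\nabla g(z^i)^T(z^i-w)=\frac{2t_i}{2t_i+1}(t_i^2-t_iw_2).$$
This is smallest when $w_2=0$, and therefore
$$M^i=1+\frac1{2t_i}.\tag{13}$$
The constraint (2) takes the form $x_1+t_ix_2\le t_i^2(1-M^i/\alpha^i)$, and it is valid exactly when $\alpha^i\ge M^i$.

Decreasing $x_2$ preserves all constraints of this form and improves the objective. Hence the next solution has $x_2=-1$ and
$$z_1^{i+1}=z^i_1-t_i^2M^i/\alpha^i\ge t_i>0.\tag{14}$$
This completes the induction.

From $t_{i+1}(1+t_{i+1})\ge t_i$ we obtain
$$\frac1{t_i}\ge\frac1{t_{i+1}}-\frac1{1+t_{i+1}}\ge\frac1{t_{i+1}}-1.$$
Thus $t_i\ge1/(i+1)$, which proves (i). The iterates converge to $(0,-1)$ exactly when $t_i\to0$, and by (13) this is equivalent to $M^i\to\infty$. Finally, (14) gives $\sum_it_i^2M^i/\alpha^i\le2$. If $\alpha^i/M^i$ is bounded, this forces $t_i\to0$. □

By Theorem 3.6, Algorithm 3.1 solves the same problem in $O(\log(1/\varepsilon_g))$ iterations. No choice of valid coefficients gives this rate.

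### 5.2 Conditions for bounded coefficients

The function $g$ above is nonnegative and not analytic. The next theorem shows that every such example needs a constraint function with both properties. Its proof adapts the weighted Taylor expansion that Schulz [18] used for convex functions of finite type.

**Theorem 5.3.** *Let (GP) be feasible. Suppose that each $g_j$ either takes a negative value somewhere or is real analytic on $\mathbb R^d$. Then there is $M<\infty$ such that*
$$g_j(z)\le M\,\xi^T(z-w)$$
*for all $j$, all $z\in L$ with $g_j(z)>0$, all $\xi\in\partial g_j(z)$ and all $w\in F$.*

*Proof.* It suffices to treat one function $g=g_j$ that is positive somewhere on $L$.

Suppose first that $g$ takes a negative value. By (1), no point of the compact set $\{z\in L\mid g(z)\ge0\}$ has a zero subgradient. The graph of $\partial g$ is closed [7], so $\|\xi\|\ge\gamma$ on this set for some $\gamma>0$. Lemma 2.4 gives $\xi^T(z-w)\ge\gamma\min\{R,g(z)/(2K)\}$. The claim follows because $g$ is bounded on $L$.

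Suppose from now on that $g\ge0$ is real analytic. Being pseudoconvex, $g$ is quasiconvex [13].

*Reduction to an isolated zero.* The zero set $Z$ of $g$ is nonempty and convex. By analyticity it contains the whole line through any two of its points. After a translation it is therefore a linear subspace. For $u\in Z$ and $0<\theta<1$, quasiconvexity gives $g((1-\theta)z+\theta(u/\theta))\le g(z)$. Letting $\theta\to0$ gives $g(z+u)\le g(z)$, and equality follows by symmetry.

Let $h$ be the restriction of $g$ to $Z^\perp$. Since $F\subset Z$, it suffices to prove that on every bounded set
$$h(x)\le M\,\nabla h(x)^Tx\tag{15}$$
for some $M$. For $x\ne0$ we have $h(x)>0$, and thus $\nabla h(x)^Tx>0$ by (1). By compactness we only need (15) near the origin. Note that (15) does not depend on the choice of linear coordinates.

*The leading polynomial.* For $k\ge1$ let $E_k=\{v\mid h(tv)=O(|t|^k)\text{ as }t\to0\}$. These sets are subspaces, since
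$$0\le h(t(u+v))\le\max\{h(2tu),h(2tv)\}.$$
They decrease from $E_1=Z^\perp$, and their intersection is $\{0\}$ by analyticity. Choose a basis $e_1,\dots,e_p$ such that each $E_k$ is spanned by the basis vectors it contains. Let $k_j$ be the largest $k$ with $e_j\in E_k$, and let $\bar k=\max_jk_j$. In these coordinates define, for $r>0$,
$$D_rx=(r^{1/k_1}x_1,\dots,r^{1/k_p}x_p),\qquad h_r(x)=h(D_rx)/r.$$
Quasiconvexity gives $0\le h(D_rx)\le\max_jh(p\,r^{1/k_j}x_je_j)$. Hence $h_r(x)$ stays bounded as $r\to0$ for each fixed $x$.

Give the monomial $x^\nu$ the weight $\sum_j\nu_j/k_j$. Let $P_\omega$ collect the terms of weight ω in the Taylor polynomial of $h$ of degree $\bar k$ at the origin. Since $\|D_r\|\le r^{1/\bar k}$ for $r\le1$, Taylor's theorem gives
$$h_r=\sum_\omega r^{\omega-1}P_\omega+O(r^{1/\bar k}),$$
where the error estimate holds for both values and gradients on bounded sets. The boundedness of $h_r(x)$ forces $P_\omega=0$ for $\omega<1$. Consequently $h_r\to P:=P_1$ and $\nabla h_r\to\nabla P$ uniformly on bounded sets. The polynomial $P$ is nonnegative and quasiconvex, and $P(D_rx)=rP(x)$.

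*Positivity.* The zero set of $P$ is a subspace, for the same reason as $Z$. It is invariant under $D_2$. If it were nontrivial, it would contain an eigenvector $v$ of $D_2$. All the nonzero coordinates of $v$ would then have the same value $k_j=k$, so $v\notin E_{k+1}$. On the other hand, $h(tv)/t^k=h_{t^k}(v)\to P(v)=0$ as $t\to0^+$, which gives $v\in E_{k+1}$. This contradiction shows that $P(x)>0$ for $x\ne0$.

Let $x\ne0$. Differentiating $P(D_rx)=rP(x)$ at $r=1$ shows that $\nabla P(x)\ne0$. For $w$ near the origin we have $P(w)<P(x)$, so $\nabla P(x)^T(w-x)\le0$ by quasiconvexity. Taking for $w$ a small positive multiple of $\nabla P(x)$ yields $\nabla P(x)^Tx>0$.

*Conclusion.* By compactness and uniform convergence there are $M$ and $r_0>0$ such that $h_r(x)\le M\nabla h_r(x)^Tx$ whenever $\|x\|=1$ and $0<r\le r_0$. Multiplied by $r$, this is (15) at the point $D_rx$. These points cover a punctured neighbourhood of the origin. □

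Inequality (15) is known as quasar-convexity [11]. The proof therefore also shows that a real analytic pseudoconvex function on $\mathbb R^d$ that attains its minimum is quasar-convex on every bounded set, with respect to each of its minimizers.

## 6 Conclusions

A variable metric version of the αECP method was presented for bounded MINLP problems with f°-pseudoconvex objective and constraint functions. It solves only MILP problems and evaluates the functions only at mixed-integer points. It reaches accuracy ε in feasibility and optimality with $O(2^m(n+m)\log(2KR/\varepsilon))$ iterations. Neither valid coefficients nor uniqueness of the accumulation point is assumed. Under the conditions stated after Theorem 4.3, which include $m\le n$, the number of evaluations has optimal order.

The smallest valid coefficients were shown to be unbounded in a semialgebraic example. They are bounded in a feasible problem if each constraint function is real analytic or takes a negative value.

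The bounds count MILP problems and evaluations, not running time. The MILP problems have considerably more continuous variables and constraints than those of αECP, and the method has not been tested numerically.

## A Proof of Theorem 4.3

We use a resisting oracle in the manner of [14], with one copy for each binary vector as in [2]. For $v\in\{0,1\}^m$ let $\ell_v$ be the affine function that equals $\|y-v\|_1$ on $[0,1]^m$. During the run we build the convex function
$$G(x,y)=\max\Big\{-1,\ \max_v\big(f_v(x)-6\ell_v(y)\big)\Big\}.$$
Each $f_v$ is the maximum of a growing list of pieces, and equals $-\infty$ while the list is empty. A query $(x,y)$ is assigned to a vector $v$ minimizing $\ell_v(y)$. One piece is added to $f_v$, and then the value and a subgradient of the current $G$ are returned.

*The pieces.* Fix $v$ and divide its queries into rounds $l=0,1,\dots$ of $n$ queries each. Let $\beta_l=3^{-l}$, $r_l=\frac12 4^{-l}$ and $c^0=0$. For a query $x$ in round $l$, choose $j$ maximizing $|x_j-c^l_j|$ among the coordinates not yet used in this round. Set $c_j^{l+1}=c_j^l\pm r_l$, with the sign chosen so that $|x_j-c_j^{l+1}|=|x_j-c_j^l|+r_l$. Add the piece
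$$x'\mapsto\beta_l\big(|x'_j-c_j^{l+1}|-r_l/2\big).$$
Its value at $x$ is $\beta_l(|x_j-c^l_j|+r_l/2)\ge\beta_lr_l/2>0$. Every piece is at most 2 on $[-1,1]^n$, and $G$ has Lipschitz constant at most $6\sqrt{m+1}$.

*Consistency.* We check that later pieces do not change $f_v$ at an earlier query $x$. For pieces of the same round this follows from the choice of $j$.

Suppose that $x$ was queried in round $l$ or earlier and that round $l$ is complete. Put $u=\|x-c^{l+1}\|_\infty$. Then $f_v(x)\ge\beta_l(u-r_l/2)$ and $f_v(x)\ge\beta_lr_l/2$. Combining these with weights $\frac13$ and $\frac23$ gives $f_v(x)\ge\beta_{l+1}(u+r_l/2)$. Every piece of round $l+1$ has value at most $\beta_{l+1}(u+r_{l+1}/2)$ at $x$, so $f_v(x)$ is unchanged.

At a query assigned to $v$, every $v'\ne v$ has $\ell_{v'}(y)\ge\frac12$, so its term in $G$ is at most $-1$. Thus $G$ keeps its values at all earlier queries. Since $G$ can only increase elsewhere, the returned subgradients also remain correct.

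*The error.* Let $k=\lfloor\frac12\log_{12}(K/\varepsilon)\rfloor\ge1$, and suppose that the method makes fewer than $2^mnk$ evaluations. Treat its output $\bar z\in L$ as one more query. Then $G(\bar z)>0$. Some $v$ has received at most $nk$ queries, and we add arbitrary queries for this $v$ until exactly $k$ rounds are complete.

For $l<k$ we have $\|c^k-c^{l+1}\|_\infty\le r_l/3$. Hence every piece of round $l$ has value at most $-\beta_lr_l/6\le-12^{-k}$ at $c^k$. Since $\|c^k\|_\infty\le\frac23$, the point $(c^k,v)$ belongs to $L$, and $G(c^k,v)\le-12^{-k}$.

Finally, run the construction with all answers multiplied by $K/(6\sqrt{m+1})$. The resulting function has Lipschitz constant at most $K$, and the error of $\bar z$ exceeds
$$\frac{12^{-k}K}{6\sqrt{m+1}}\ge\frac{\varepsilon\sqrt{K/\varepsilon}}{6\sqrt{m+1}}\ge2\varepsilon.$$
Thus $\bar z$ is not ε-optimal. □
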